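\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite,algorithm,algorithmic}
\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{corollary}{\bf Corollary}
\newtheorem{proposition}{\bf Proposition}
\newtheorem{remark}{\bf Remark}
\newtheorem{example}{\bf Example}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\diag}{diag}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\OPT}{\mathrm{OPT}}

\begin{document}

\title{Indirect NRDF for Partially Observable Gauss-Markov Processes: Scalable Solutions under Stability and a Complexity Dichotomy for Symmetric Dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask for which dynamics the steady-state indirect nonanticipative rate distortion function (NRDF) of a $p$-dimensional partially observable Gauss-Markov process, under mean squared error, can be computed at a cost comparable to reverse-waterfilling. For a stable state matrix $A$ and any sensor, we obtain $L$ bits of the NRDF from the Riccati solution with a number of $p\times p$ matrix operations that is polynomial in $L$, $\log p$ and the norm of the Gramian $\sum_j(A^j)\T A^j$. We then prove a converse. Fix any two distinct rational poles, at least one of modulus one or more. Every semidefinite program (SDP) of order $s$, with at most $s^2$ nonzero $L$-bit constraint coefficients and an optimal primal-dual pair of norm at most $2^L$, reduces to evaluating, to $s^{o(1)}L$ bits, the NRDF of a system of dimension $s^{1+o(1)}$ whose state matrix is diagonal with these two poles. For symmetric $A$ with eigenvalues in a fixed finite set of rationals this gives a dichotomy: the NRDF is scalable if the set is a singleton or lies in $(-1,1)$, and is as hard as semidefinite programming in every other case. The lower bound is a reduction, and it concerns high-accuracy computation.
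\end{abstract}

\section{Introduction}

The nonanticipative rate distortion function (NRDF) goes back to Gorbunov and Pinsker \cite{gp}. It bounds the rate of zero-delay codes from below, and Tatikonda {\it et al.} in \cite{tsm} used it to study control over communication channels. For vector Gauss-Markov sources under mean squared error (MSE), the classical reverse-waterfilling formula is in general incorrect \cite{stt}. Tanaka {\it et al.} in \cite{tkpm} computed the function by semidefinite programming (SDP), and Tanaka in \cite{tanaka} treated noisy observations by placing a Kalman filter before the encoder. Kostina and Hassibi in \cite{kh} derived closed-form lower bounds.

Stavrou and Skoglund in \cite{ss} characterized the NRDF of a partially observable process, called the indirect NRDF, under a hard distortion constraint. Extending \cite{ss2}, they solved the steady-state problem by reverse-waterfilling in three commuting cases \cite[Proposition 3, Theorem 5]{ss}. The state matrix $A$ is symmetric in all three, and only the case $A=\alpha I$ leaves the noises and the sensor arbitrary. In dimension $100$ their algorithm ran about $17500$ times faster than an SDP solver. They asked for algorithms of reasonable complexity for the general problem \cite[Remark 6]{ss}, and for an extension of their solution to time-varying vector processes \cite[Section VII]{ss}.

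This raises the question of whether the SDP is only a convenient way to write the problem or reflects its true difficulty. We show that the answer depends on the poles of the source.

\subsection{Contributions}

We obtain the following results.\\
{\bf (R1)} We prove a transposition identity that exchanges the noise covariance and the distortion weight. It moves all dependence on the sensor into a linear objective (see Lemma \ref{lem:transpose}).\\
{\bf (R2)} If $\sum_j(A^j)\T A^j\preceq\kappa I$, we compute $L$ bits of the NRDF from the Riccati solution with $\mathrm{poly}(\kappa,L,\log p)$ matrix operations of order $p$. Neither commutativity nor any conditioning of the noises is needed (see Theorem \ref{thm:stable}). Uniformly stable time-varying systems have the same cost per time step (see Corollary \ref{cor:finite}).\\
{\bf (R3)} For any fixed rationals $a\ne b$ with $|a|\ge1$, we reduce SDPs of order $s$, with $s^2$ nonzero coefficients and bounded solutions, to high-accuracy evaluation of the NRDF for $A=\diag(a,b,\ldots,a,b)$ and $p=s^{1+o(1)}$. If $|a|,|b|>1$, the whole program can be placed in the covariance of the observation noise (see Theorem \ref{thm:hard}).\\
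{\bf (R4)} For symmetric $A$ with poles in a fixed finite set of rationals, we conclude that every case other than a single pole or stable poles is as hard as semidefinite programming (see Corollary \ref{cor:dichotomy}).

\noindent{\it Comparison to prior art.} Cubuktepe {\it et al.} in \cite{ctt} obtained a running time linear in the horizon by splitting the SDP into one smaller problem per time step. Coupled forward and backward optimality conditions, and iterations based on them, appear in \cite{ft,ay,mwy}. Lemma \ref{lem:transpose} is a symmetry of such conditions. Outside the commuting cases, we know of no earlier guarantee with polylogarithmically many matrix operations for an arbitrary sensor. We also know of no earlier reduction from general SDP to this function. Our notion of hardness follows the size-preserving reductions of \cite{kz,dkz} for linear systems and linear programs.

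Several tools are borrowed. The convergence proof uses relative smoothness \cite{lfn} and the principle that quadratic growth yields a linear rate \cite{dl}; the new point is a growth bound that is uniform in the sensor. The reduction uses a second-order expansion of an optimal value, in the manner of \cite{bs}; the new point is the family of boundary points in Lemma \ref{lem:boundary}. To keep the dimension at $s^{1+o(1)}$ we use Strassen's degeneration of matrix multiplication \cite{strassen}, Bini's interpolation \cite{bini}, Behrend's choice of digits \cite{behrend} and Bene\v{s} networks \cite{benes}.

{\bf Notation.} We write $|X|$ for the determinant, $\ip XY=\trace(X\T Y)$, $\|X\|$ for the Frobenius norm, $\|X\|_2$ for the spectral norm, and $X\circ Y$ for the entrywise product. The adjoint of a linear map $\mathcal C$ is $\mathcal C^*$. Rates are in nats. The relation $\asymp$ means equality up to positive factors that depend only on the fixed poles; for matrices it refers to the order $\preceq$.

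\section{Problem statement}

Consider the time-invariant system
\begin{equation}
{\bf x}_{t+1}=A{\bf x}_t+{\bf w}_t,\qquad {\bf z}_t=C{\bf x}_t+{\bf n}_t,
\end{equation}
with ${\bf x}_t\in\mathbb R^p$, independent white Gaussian noises of covariances $\Sigma_{\bf w}\succ0$ and $\Sigma_{\bf n}\succeq0$, $C$ of full row rank, and $(A,C)$ detectable. Let $\Sigma$ and $\Pi=A\Sigma A\T+\Sigma_{\bf w}$ be the steady-state filtering and prediction error covariances of the Kalman filter. Put
\[
\bar\Sigma=\Pi-\Sigma,\qquad D^{\min}=\trace(\Sigma),\qquad \delta=D-D^{\min}>0.
\]
The object of this paper is the characterization of the indirect NRDF in \cite[Theorem 4]{ss}:
\begin{equation}\label{eq:R}
R(D)=\inf\Big\{\frac12\log\frac{|APA\T+\bar\Sigma|}{|P|}:\ 0\prec P\preceq APA\T+\bar\Sigma,\ \trace(P)\le\delta\Big\}.
\end{equation}
The matrix $\bar\Sigma$ is singular whenever there are fewer observations than states. As in the proof of \cite[Theorem 5]{ss}, we then read \eqref{eq:R} as the limit of its values at $\bar\Sigma+\epsilon I$ as $\epsilon\downarrow0$, with $\delta$ fixed.

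The program \eqref{eq:R} is convex \cite{tkpm}, so $R$ is convex and nonincreasing. Replacing $P$ by $tP$ with $0<t<1$ preserves the matrix inequality and adds at most $\frac p2\log\frac1t$ to the rate. Hence the slopes of $2R$ at $D$ lie in $[-p/\delta,0]$.

We count operations in exact real arithmetic, including square roots and logarithms.

\begin{definition}(Scalability)
A {\it matrix operation} of order $p$ is a product, an inverse or a symmetric eigendecomposition of $p\times p$ matrices, or $O(p^2)$ scalar operations. A class of systems is {\it scalable} if, given $(A,\bar\Sigma,\delta)$ with $\|\bar\Sigma\|_2\le2^L$ and $2^{-L}\le\delta\le2^L$, one can find $R(D)$ within $2^{-L}$ by $\mathrm{poly}(L,\log p)$ matrix operations of order $p$.
\end{definition}

\begin{definition}(SDP of size $(s,L)$)\label{def:sdp}
Let $s\ge2$ and $L\ge\log_2s$. An SDP of size $(s,L)$ is a problem
\[
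\OPT=\min\{\ip{M_0}X:\ X\succeq0,\ \ip{M_i}X=\beta_i\ \text{for all } i\ge1\},
\]
where the $M_i$ are symmetric of order $s$ and all data are integers of modulus at most $2^L$. The matrices $M_1,M_2,\ldots$ are nonzero and have at most $s^2$ nonzero entries in total. It is promised that there are a feasible $X^\star$ and a vector $y^\star$, both of norm at most $2^L$, with $\sum_iy_i^\star M_i\preceq M_0$ and $\ip{M_0}{X^\star}=\sum_i\beta_iy^\star_i$.
\end{definition}

For example, the Lov\'asz theta number of any graph on $s$ vertices is, up to sign, the value of such a program with $L=O(\log s)$.

\begin{remark}(One-dimensional search)\label{rem:search}
Let a convex function have Lipschitz constant $2^{O(\ell)}$ on an interval of length $2^{O(\ell)}$. Its minimum can be found within $2^{-\ell}$ from $O(\ell)$ evaluations, each with error $\epsilon=2^{-O(\ell)}$. Indeed, evaluate it at the two trisection points and discard the outer third next to the larger computed value. By convexity, each such step raises the minimum by at most $2\epsilon$.
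\end{remark}

\section{A transposed characterization of \eqref{eq:R}}

For $W\succ0$ and $\Theta\succeq0$, let $\mathcal P(A,W,\Theta)$ denote the convex program
\[
\text{minimize }\ \log|P^+|-\log|P|+\ip\Theta P\quad\text{subject to }\ 0\prec P\preceq P^+\triangleq APA\T+W.
\]
Small multiples of $I$ are strictly feasible. The objective is at least $\log|W|-\log|P|+\ip\Theta P$, so the minimum is attained if $\Theta\succ0$ or if the feasible set is bounded.

\begin{lemma}(Transposition)\label{lem:transpose}
Let $P$ solve $\mathcal P(A,W,\Theta)$, and let $\Lambda\succeq0$ be a multiplier of the constraint $P\preceq P^+$. Then $Q\triangleq(P^+)^{-1}-\Lambda\succeq0$. If $\Theta\succ0$, then $Q$ solves $\mathcal P(A\T,\Theta,W)$, and the two programs have the same value.
\end{lemma}
\begin{IEEEproof}
The Karush-Kuhn-Tucker conditions read
\[
Q^+\triangleq A\T QA+\Theta=P^{-1}-\Lambda,\qquad \Lambda(P^+-P)=0.
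\]
Both programs are invariant under a change of state coordinates, so we may assume $P=I$. Then $\Lambda P^+=\Lambda=P^+\Lambda$, which gives $Q=(P^+)^{-1/2}Q^+(P^+)^{-1/2}$. With $\tilde A=(P^+)^{-1/2}A$ we obtain $Q^+=\tilde A\T Q^+\tilde A+\Theta$. Since $AA\T\prec P^+$, we have $\|\tilde A\|_2<1$. Thus $Q^+=\sum_{j\ge0}(\tilde A^j)\T\Theta\tilde A^j\succeq\Theta$, and $Q\succeq0$.

Let $\Theta\succ0$. Then $Q\succ0$ and $Q^+-Q=I-(P^+)^{-1}\succeq0$, so $Q$ is feasible for the second program. Moreover $|Q^+|/|Q|=|P^+|$ and
\[
\ip WQ=\ip{P^+}Q-\trace(A\T QA)=\trace(Q^+)-\trace(Q^+-\Theta)=\ip\Theta P.
\]
The two objectives therefore agree, and the second value is at most the first. Exchanging the roles of the programs gives equality.
\end{IEEEproof}

Define
\begin{gather}
F(Q)=\log|I+A\T QA|-\log|Q|,\qquad Z(Q)=I+A\T QA-Q,\nonumber\\
J(\Theta)=\inf\{F(Q)+\ip\Theta Q:\ Q\succ0,\ Z(Q)\succeq0\}.\label{eq:J}
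\end{gather}
For $\bar\Sigma\succ0$ and $\theta>0$, apply Lemma \ref{lem:transpose} to $\mathcal P(A,\bar\Sigma,\theta I)$ and rescale $Q$ by $\theta$. This gives the first identity below. The second follows by convex conjugation and the bound on the slopes of $R$:
\begin{equation}\label{eq:conj}
J(\theta\bar\Sigma)=\min_{\delta>0}\{2R(D^{\min}+\delta)+\theta\delta\},\qquad
2R(D)=\sup_{0<\theta\le p/\delta}\{J(\theta\bar\Sigma)-\theta\delta\}.
\end{equation}

In \eqref{eq:J}, both $F$ and the feasible set depend on $A$ alone. We will need the curvature of $F$. Let $Q=TT\T\succ0$ and $N=(I+T\T AA\T T)^{-1}$. For symmetric $H$ with $\|H\|\le\frac12$,
\begin{align}
F(T(I+H)T\T)-F(Q)&=\log|I+(I-N)H|-\log|I+H|\nonumber\\
&=-\ip NH+\tfrac12\mathcal H(H)+\mathrm{rem},\qquad |\mathrm{rem}|\le2\|H\|^3,\label{eq:taylor}
\end{align}
where $\mathcal H(H)=\|H\|^2-\ip H{(I-N)H(I-N)}$. If $N$ has eigenvalues $n_i\in(0,1]$, then in its eigenbasis $\mathcal H$ gives the entry $(i,j)$ the weight
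\begin{equation}\label{eq:weights}
n_i+n_j-n_in_j\in\big[\tfrac12(n_i+n_j),\ \min\{1,n_i+n_j\}\big].
\end{equation}

This explains the two cases to come. If $A$ is stable, the feasible set of \eqref{eq:J} is bounded and the weights \eqref{eq:weights} are bounded below on it. Otherwise the weights can be arbitrarily small. That is harmless for $A=\alpha I$ with $|\alpha|\ge1$, where $Z(Q)\succeq I$ and the constraint never binds. With two distinct poles, it binds at points where the weights have any number of different scales.

\section{A scalable computational method: stable processes}

\begin{theorem}(Stable dynamics, arbitrary sensor)\label{thm:stable}
Suppose that $\sum_{j\ge0}(A^j)\T A^j\preceq\kappa I$. Let $\bar\Sigma\succeq0$, $\|\bar\Sigma\|_2\le2^L$ and $2^{-L}\le\delta\le2^L$, and put $\ell=L+\log_2(2p\kappa)$. Then $R(D)$ can be computed from $(A,\bar\Sigma,\delta)$ within $2^{-L}$ by $O(\kappa^{11}\ell^3)$ matrix operations of order $p$.
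\end{theorem}

Under this hypothesis $\|A\|_2^2\le\kappa-1$. Iterating the constraint shows that every feasible point of \eqref{eq:J} satisfies
\begin{equation}\label{eq:bounded}
Q\preceq Q^+\triangleq I+A\T QA\preceq\kappa I.
\end{equation}
Fix $\Theta\succeq0$, and let $Q^\star$ and $\Lambda^\star$ be a minimizer and a multiplier for \eqref{eq:J}. Lemma \ref{lem:transpose}, applied to $\mathcal P(A\T,I,\Theta)$, gives $0\preceq\Lambda^\star\preceq(Q^{\star+})^{-1}\preceq I$. Define
\[
f_\Lambda(Q)=F(Q)+\ip\Theta Q-\ip\Lambda{Z(Q)},\qquad d(\Lambda)=\min_{0\prec Q\preceq2\kappa I}f_\Lambda(Q).
\]
Then $\nabla f_{\Lambda^\star}(Q^\star)=0$ and $d(\Lambda^\star)=J(\Theta)$. The matrix $Q^\star$ can be arbitrarily close to singular, but the next bound does not depend on $\Theta$ or $p$.

\begin{lemma}(Uniform quadratic growth)\label{lem:growth}
For $0\preceq\Lambda\preceq I$,
\[
d(\Lambda^\star)-d(\Lambda)\ge\frac{\|\Lambda-\Lambda^\star\|^2}{10\kappa^3}.
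\]
\end{lemma}
\begin{IEEEproof}
Write $Q=Q^\star$, $Z=Z(Q)$, $\Delta=\Lambda-\Lambda^\star$ and $Y=Q^{1/2}(A\Delta A\T-\Delta)Q^{1/2}$. Since $\|\Delta\|_2\le1$, \eqref{eq:bounded} gives $\|Y\|_2\le2\kappa$. Hence $Q'=Q^{1/2}(I+\frac1{4\kappa}Y)Q^{1/2}$ satisfies $0\prec Q'\preceq2\kappa I$.

The first term of $F$ is concave, and $x-\log(1+x)\le x^2$ for $|x|\le\frac12$. Therefore $f_{\Lambda^\star}(Q')\le d(\Lambda^\star)+\|Y\|^2/(16\kappa^2)$. Since $Z\Lambda^\star=0$, we also have $\ip\Delta{Z(Q')}=\ip\Lambda Z+\|Y\|^2/(4\kappa)$. From $d(\Lambda)\le f_\Lambda(Q')$ we get
\begin{equation}\label{eq:gap}
d(\Lambda^\star)-d(\Lambda)\ge\ip\Lambda Z+\frac{\|Y\|^2}{8\kappa}.
\end{equation}

For $X\succeq0$ let $\|\Delta\|_X=\|X^{1/2}\Delta X^{1/2}\|$, which is monotone in $X$. By \eqref{eq:bounded}, $A\T QA\preceq(1-\frac1\kappa)Q^+$, so
\[
\|\Delta\|_Q\le\|Y\|+\|\Delta\|_{A\T QA}\le\|Y\|+(1-\tfrac1\kappa)\|\Delta\|_{Q^+}.
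\]
Using $Z\Lambda^\star=0$ and $\Lambda^2\preceq\Lambda$,
\[
\|\Delta\|_{Q^+}^2-\|\Delta\|_Q^2=\trace\big(Z\Delta(Q^++Q)\Delta\big)\le2\kappa\trace(Z\Lambda^2)\le2\kappa\ip\Lambda Z.
\]
Since $Q^+\succeq I$, the last two displays give $\|\Delta\|/\kappa\le\|Y\|+\sqrt{2\kappa\ip\Lambda Z}$. By the Cauchy-Schwarz inequality and \eqref{eq:gap}, the square of the right side is at most $10\kappa\,(d(\Lambda^\star)-d(\Lambda))$.
\end{IEEEproof}

Algorithm \ref{algo} is projected gradient ascent on $d$. Its inner step has the form of a classical reverse-waterfilling.

\begin{algorithm}
\caption{Evaluation of $J(\Theta)$ for stable $A$}\label{algo}
\begin{algorithmic}
\STATE {\bf Initialize:} $\Lambda=0$.
\FOR{$O(\kappa^9\ell)$ rounds}
\STATE Set $Q=I$.
\FOR{$O(\kappa^2\ell)$ rounds}
\STATE Diagonalize $S=A(I+A\T QA)^{-1}A\T+\Theta+\Lambda-A\Lambda A\T$ as $U\diag(\mu_i)U\T$.
\STATE Set $Q=U\diag\big(1/\max\{\mu_i,\frac1{2\kappa}\}\big)U\T$.
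\ENDFOR
\STATE Record $f_\Lambda(Q)$. Replace $\Lambda$ by $\Lambda-Z(Q)/(8\kappa^6)$ and clip its eigenvalues to $[0,1]$.
\ENDFOR
\STATE {\bf Output:} the last recorded value.
\end{algorithmic}
\end{algorithm}

\begin{IEEEproof}[Proof of Theorem \ref{thm:stable}]
See Appendix \ref{app:stable}.
\end{IEEEproof}

For a time-varying system on $t=0,\ldots,n$, the characterization in \cite[Theorem 1]{ss} minimizes $\frac12\sum_t\log(|P_t^+|/|P_t|)$ subject to $P_t\preceq P_t^+$ and $\sum_t\trace(P_t)\le(n+1)\delta$. Here $P_0^+=\bar\Sigma_0$ and $P_{t+1}^+=A_tP_tA_t\T+\bar\Sigma_{t+1}$, the matrices $\bar\Sigma_t$ come from the Kalman filter, and $\delta=D-D^{\min}_{[0,n]}$. Singular $\bar\Sigma_t$ are treated as above.

\begin{corollary}(Finite time horizon)\label{cor:finite}
Suppose that $\sum_{j=t}^n(A_{j-1}\cdots A_t)\T(A_{j-1}\cdots A_t)\preceq\kappa I$ for every $t$, the empty product being $I$. Let $\|\bar\Sigma_t\|_2\le2^L$ and $2^{-L}\le\delta\le2^L$. Then the finite-horizon indirect NRDF can be computed within $2^{-L}$ by $(n+1)\,\mathrm{poly}(\kappa,L,\log((n+1)p))$ matrix operations of order $p$.
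\end{corollary}
\begin{IEEEproof}
Let $A$ have the blocks $A_t$ on its first block subdiagonal, and let $\bar\Sigma=\diag(\bar\Sigma_0,\ldots,\bar\Sigma_n)$. The problem is \eqref{eq:R} with budget $(n+1)\delta$, restricted to block-diagonal $P$, and the hypothesis is that of Theorem \ref{thm:stable}. Block-diagonal matrices are preserved by products, matrix functions and the maps $X\mapsto AXA\T$ and $X\mapsto A\T XA$. All the proofs therefore apply within this class, and each matrix operation splits into $n+1$ operations of order $p$.
\end{IEEEproof}

\section{A lower bound: processes that are not stable}

\begin{theorem}(Two poles encode semidefinite programming)\label{thm:hard}
Fix rationals $a\ne b$ with $|a|\ge1$. From an SDP of size $(s,L)$ one can construct a system with
\[
A=\diag(a,b,\ldots,a,b),\qquad C=I,\qquad p\le s\,2^{O(\sqrt{\log s})},
\]
and a number $L'\le L\,2^{O(\sqrt{\log s})}$, such that $\OPT$ is obtained within $2^{-L}$ from $O(L')$ evaluations of $R(D)$, each within $2^{-L'}$. The system data and the queried levels $D$ are rationals of at most $L'$ bits. The eigenvalues of $\bar\Sigma$ and the queried $\delta$ lie in $[2^{-L'},2^{L'}]$. All other work consists of $\mathrm{poly}(L')$ matrix operations of order at most $p$. Moreover,
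\begin{itemize}
\item[{\bf (1)}] one can take $\Sigma_{\bf n}=0$;
\item[{\bf (2)}] if $|a|>1$ and $|b|>1$, one can instead take $\Sigma_{\bf w}=I$.
\end{itemize}
\end{theorem}

We first put the SDP in a block form and express its value through a weighted least squares problem over the semidefinite cone. We then find that problem in the second-order behavior of $J$. Throughout, $\eta=2^{-L-2}$.

\begin{proposition}(Block form)\label{prop:block}
From an SDP of size $(s,L)$ one can construct a partition of $\{1,\ldots,h\}$ into $k$ blocks, a symmetric $\Psi$ and a symmetric block-diagonal $B$ of order $h$, and a number $\Gamma\ge h$, such that $k$, $h/s$ and $(\log\Gamma)/L$ are at most $2^{O(\sqrt{\log s})}$ and the following hold.
\begin{itemize}
\item[(i)] Some block-diagonal $K^\star\preceq\Psi$ satisfies $\ip B{K^\star}=\OPT$.
\item[(ii)] Some $\Xi^\star\succeq0$ with block-diagonal part $B$ satisfies $\ip\Psi{\Xi^\star}\le\OPT+\eta$.
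\item[(iii)] The norms of $\Psi,B,K^\star,\Xi^\star$ are at most $\Gamma$.
\end{itemize}
The construction takes $2^{O(\sqrt{\log s})}\mathrm{poly}(L)$ matrix operations of order at most $h$.
\end{proposition}
\begin{IEEEproof}
See Appendix \ref{app:block}.
\end{IEEEproof}

Let $\iota(u)$ be the block containing the index $u$. Write $X=X_{\rm d}+X_{\rm o}$ for the splitting of $X$ into its block-diagonal part and the rest. Given symmetric positive numbers $c_{ij}$, $1\le i,j\le k$, define
\[
\|X\|_c^2=\sum_{u,v}\frac{X_{uv}^2}{c_{\iota(u)\iota(v)}},\qquad \psi(G)=\min_{\Xi\succeq0}\Big\{\ip G\Xi+\tfrac12\|\Xi\|_c^2\Big\}.
\]

\begin{lemma}(Separated weights)\label{lem:weights}
Let $\lambda=\Gamma^2/\eta$ and $c_{ii}=1$. Suppose that either (a) $c_{ij}\le\lambda^{-2}$ for all $i\ne j$, or (b) $c_{ij}\ge\lambda^2$ for all $i\ne j$. Then there are an explicit matrix $G$, a number $c_0$ and a sign such that $\pm(\psi(G)+c_0)/\lambda$ is within $2\eta$ of $\OPT$.
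\end{lemma}
\begin{IEEEproof}
(a) Take $G_{uv}=\lambda B_{uv}-\Psi_{uv}/c_{\iota(u)\iota(v)}$ and $c_0=\frac12\|\Psi\|_c^2-\lambda\ip B\Psi$. Substituting $\Xi=\Psi-K$,
\[
\psi(G)+c_0=\min_{K\preceq\Psi}\Big\{\tfrac12\|K\|_c^2-\lambda\ip BK\Big\}.
\]
The choice $K^\star$ shows that this is at most $-\lambda\OPT+\Gamma^2/2$. For any $K\preceq\Psi$,
\[
\ip BK\le\ip{\Xi^\star}K+\Gamma\|K_{\rm o}\|\le\OPT+\eta+\Gamma\|K_{\rm o}\|,\qquad \|K\|_c\ge\lambda\|K_{\rm o}\|.
\]
So the minimum is at least $-\lambda(\OPT+\eta)-\Gamma^2/2$.

(b) Take $G=\Psi-\lambda B$ and $c_0=\frac12\lambda^2\|B\|^2$. Then
\[
\psi(G)+c_0=\min_{\Xi\succeq0}\Big\{\ip\Psi\Xi+\tfrac12\|\Xi_{\rm d}-\lambda B\|^2+\tfrac12\|\Xi_{\rm o}\|_c^2\Big\}.
\]
The choice $\lambda\Xi^\star$ gives at most $\lambda(\OPT+\eta)+\Gamma^2/2$. For any $\Xi\succeq0$ we have $\ip\Psi\Xi\ge\ip{K^\star}{\Xi_{\rm d}}\ge\lambda\OPT-\Gamma\|\Xi_{\rm d}-\lambda B\|$. So the minimum is at least $\lambda\OPT-\Gamma^2/2$.

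In both cases the claim follows from $\Gamma^2=\lambda\eta$.
\end{IEEEproof}

Next we construct boundary points of the feasible set of \eqref{eq:J} for the two-dimensional system $A_0=\diag(a,b)$. For $x_i\ge x_0$, where $x_0\ge1$ is a large constant depending on $a$ and $b$, put
\begin{gather*}
\zeta_i=1+(a^2-1)x_i^2,\qquad \chi_i=1-b^2+(a-b)^2x_i^2,\qquad t_i=\sqrt{\frac{(3+b^2)\zeta_i}{4\chi_i}},\\
T_i=\begin{bmatrix}x_i&0\\ t_i&1/2\end{bmatrix},\qquad Q_i=T_iT_i\T,\qquad e_i=\begin{bmatrix}(1-ab)x_it_i/\zeta_i\\1\end{bmatrix}.
\end{gather*}
Here $\zeta_i\ge1$ because $|a|\ge1$, and $\chi_i\asymp x_i^2$ because $a\ne b$. The slack matrix is
\[
I+A_0Q_iA_0-Q_i=\begin{bmatrix}\zeta_i&(ab-1)x_it_i\\(ab-1)x_it_i&\frac{3+b^2}4+(b^2-1)t_i^2\end{bmatrix}.
\]
Its determinant is $\frac{3+b^2}4\zeta_i-t_i^2\chi_i=0$. It is therefore positive semidefinite, its kernel is spanned by $e_i$, and its other eigenvalue is at least $\zeta_i\ge1$.

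Let $N_i=(I+T_i\T A_0^2T_i)^{-1}$. For $H\in\mathbb R^{2\times2}$ define
\begin{gather*}
\mathcal H_{ij}(H)=\|H\|^2-\ip H{(I-N_i)H(I-N_j)},\\
\Phi_{ij}=T_i\T\big(A_0e_ie_j\T A_0-e_ie_j\T\big)T_j,\qquad c_{ij}=\max_{H\ne0}\frac{\ip{\Phi_{ij}}H^2}{\mathcal H_{ij}(H)}.
\end{gather*}

\begin{lemma}(Scales at the boundary)\label{lem:boundary}
If $|a|>1$, then $c_{ij}\asymp\min\{x_i,x_j\}^2$. If $|a|=1$, then $c_{ij}\asymp\max\{x_i,x_j\}^2$.
\end{lemma}
\begin{IEEEproof}
The $t_i$ are bounded, so $N_i\asymp\diag(x_i^{-2},1)$. As in \eqref{eq:weights}, $\mathcal H_{ij}(H)$ lies between $\frac12$ and $1$ times $\ip H{N_iH+HN_j}$. Hence
\[
\mathcal H_{ij}(H)\asymp\min\{x_i,x_j\}^{-2}H_{11}^2+H_{12}^2+H_{21}^2+H_{22}^2.
\]
Writing $\phi_{11},\ldots,\phi_{22}$ for the entries of $\Phi_{ij}$, we obtain
\begin{equation}\label{eq:c}
c_{ij}\asymp\min\{x_i,x_j\}^2\phi_{11}^2+\phi_{12}^2+\phi_{21}^2+\phi_{22}^2.
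\end{equation}
With $\sigma_i=t_i/\zeta_i$, direct multiplication gives
\[
T_i\T e_i=\begin{bmatrix}\sigma_i(1+a(a-b)x_i^2)\\1/2\end{bmatrix},\qquad
T_i\T A_0e_i=\begin{bmatrix}\sigma_i(b+(a-b)x_i^2)\\b/2\end{bmatrix}.
\]
Consequently
\begin{gather*}
\phi_{11}=-\sigma_i\sigma_j\Big[1-b^2+(a-b)^2\big(x_i^2+x_j^2+(a^2-1)x_i^2x_j^2\big)\Big],\\
\phi_{12}=-\tfrac12\sigma_i\chi_i,\qquad\phi_{21}=-\tfrac12\sigma_j\chi_j,\qquad\phi_{22}=\tfrac14(b^2-1).
\end{gather*}
If $|a|>1$, then $\sigma_i\asymp x_i^{-2}$, so $|\phi_{11}|\asymp1$ and the other entries are bounded. If $|a|=1$, then $\sigma_i\asymp x_i^{-1}$, so $|\phi_{11}|\asymp x_i/x_j+x_j/x_i$, $|\phi_{12}|\asymp x_i$ and $|\phi_{21}|\asymp x_j$. Both claims follow from \eqref{eq:c}.
\end{IEEEproof}

Replace each $e_i$ by $c_{ii}^{-1/4}e_i$. This replaces $c_{ij}$ by $c_{ij}/\sqrt{c_{ii}c_{jj}}$, and we keep the same symbols. Choose $x_i=x_0(c_1\lambda^2)^i$ for $i=1,\ldots,k$, with a large constant $c_1=c_1(a,b)$. By Lemma \ref{lem:boundary}, case (a) of Lemma \ref{lem:weights} holds if $|a|>1$, and case (b) holds if $|a|=1$. Let $G$ be the matrix supplied there.

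We now take $h$ copies of the two-dimensional system, so that $p=2h$. With direct sums over $u=1,\ldots,h$, put
\[
T=\bigoplus_uT_{\iota(u)},\qquad N=\bigoplus_uN_{\iota(u)},\qquad E=\bigoplus_ue_{\iota(u)}\in\mathbb R^{p\times h},\qquad\bar Q=TT\T.
\]
The columns of $E$ span the kernel of $Z(\bar Q)$. For symmetric $H$ of order $p$, and for $\tau>0$, let
\[
\mathcal C(H)=E\T(ATHT\T A-THT\T)E,\qquad \Theta=(T^{-1})\T\big(N+\tau\,\mathcal C^*(G)\big)T^{-1}.
\]
Let $\Upsilon$ bound $p$, $1/\eta$ and the norms of $A,G,T,T^{-1},N^{-1},E$. We can take $\log\Upsilon=O(k\log\lambda)\le L\,2^{O(\sqrt{\log s})}$.

\begin{lemma}(Second-order expansion)\label{lem:local}
If $\tau=\Upsilon^{-c_2}$ for a large enough absolute constant $c_2$, then $\Theta\succeq\Upsilon^{-O(1)}I$ and
\[
\Big|\tau^{-2}\big(J(\Theta)-F(\bar Q)-\ip\Theta{\bar Q}\big)-\psi(G)\Big|\le\eta.
\]
\end{lemma}
\begin{IEEEproof}
For small $\tau$ we have $N+\tau\mathcal C^*(G)\succeq N/2$, which gives the first claim. Write $Q=T(I+\tau H)T\T$, and let
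\[
f(H)=\tau^{-2}\big(F(Q)-F(\bar Q)+\ip\Theta{Q-\bar Q}\big),\qquad f_0(H)=\tfrac12\mathcal H(H)+\ip G{\mathcal C(H)}.
\]
By \eqref{eq:taylor}, $|f(H)-f_0(H)|\le2\tau\|H\|^3$ when $\tau\|H\|\le\frac12$.

Split $H$ into $2\times2$ blocks $H_{uv}$. Then $\mathcal H(H)=\sum_{u,v}\mathcal H_{\iota(u)\iota(v)}(H_{uv})$ and $\mathcal C(H)_{uv}=\ip{\Phi_{\iota(u)\iota(v)}}{H_{uv}}$. For symmetric $\Xi$, the minimum of $\mathcal H(H)$ subject to $\mathcal C(H)=\Xi$ is thus found block by block, and equals $\|\Xi\|_c^2$. The minimizing blocks are unique, so they satisfy $H_{vu}=H_{uv}\T$. Hence
\[
\min\{f_0(H):\ \mathcal C(H)\succeq0\}=\psi(G)\le0.
\]
By \eqref{eq:weights}, $\mathcal H(H)\ge\|H\|^2/\Upsilon$. So there is $\varrho=\Upsilon^{O(1)}$ such that $f_0(H)\ge1$ whenever $\|H\|\ge\varrho$. Take $\tau$ small enough that $|f-f_0|\le\eta/2$ on the ball $\|H\|\le\varrho$.

{\it Lower bound.} The function $f$ is convex, vanishes at $0$ and is positive on the sphere $\|H\|=\varrho$. It is therefore positive outside the ball. Inside the ball, feasibility of $Q$ gives $\tau\mathcal C(H)=E\T Z(Q)E\succeq0$, and so $f(H)\ge\psi(G)-\eta/2$.

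{\it Upper bound.} Let $H^\star$ attain $\psi(G)$, and put $H=H^\star-\epsilon I$. Choose $\epsilon=\Upsilon^{-O(1)}$, independently of $\tau$, so that $f_0(H)\le\psi(G)+\eta/2$. Then $\|H\|\le\varrho$ and $f(H)\le\psi(G)+\eta$. It remains to check that $Q$ is feasible.

Write $Z(Q)=Z(\bar Q)+\tau Z'$, where $\|Z'\|\le\Upsilon^{O(1)}$. Since $\mathcal C(-I)=E\T E$, we have $Z'\succeq\epsilon I$ on the kernel of $Z(\bar Q)$. On its orthogonal complement, $Z(\bar Q)\succeq I$. Decomposing a vector accordingly as $z=z_0+z_1$,
\[
z\T Z(Q)z\ge\tau\epsilon\|z_0\|^2-2\tau\|Z'\|\|z_0\|\|z_1\|+(1-\tau\|Z'\|)\|z_1\|^2.
\]
This is nonnegative once $\tau(\|Z'\|+\|Z'\|^2/\epsilon)\le1$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:hard}]
By Lemmas \ref{lem:weights} and \ref{lem:local}, it suffices to find $J(\Theta)$ within $\eta\tau^2$, which determines $\OPT$ within $4\eta=2^{-L}$. Note that $0\le J(\Theta)\le\Upsilon^{O(1)}$. Since $F\ge0$ on the feasible set,
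\begin{equation}\label{eq:round}
(1-\epsilon)\Theta\preceq\Theta'\preceq(1+\epsilon)\Theta\quad\Longrightarrow\quad|J(\Theta')-J(\Theta)|\le\epsilon J(\Theta).
\end{equation}

{\bf (1)} Let $\Sigma_{\bf w}$ be $\Theta$ rounded to $O(\log\Upsilon)$ bits, and let $C=I$ and $\Sigma_{\bf n}=0$. Then $\bar\Sigma=\Sigma_{\bf w}$ and $D^{\min}=0$. By \eqref{eq:round}, the rounding changes $J$ by a negligible amount. By \eqref{eq:conj}, $J(\bar\Sigma)=\min_\delta\{2R(\delta)+\delta\}$. The minimizer is at most $\Upsilon^{O(1)}$, and the restriction $\delta\ge\epsilon$ raises the minimum by at most $\epsilon$. On the remaining interval the slope has modulus at most $1+p/\epsilon$. Take $\epsilon=\Upsilon^{-O(1)}$ and apply Remark \ref{rem:search}, with $L'=O(\log\Upsilon)$.

{\bf (2)} Choose $\theta=\Upsilon^{-O(1)}$ such that $\bar\Sigma=\Theta/\theta\succeq2I$. Since $|a|,|b|>1$, we can define
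\[
\Sigma=\sum_{j\ge1}A^{-j}(\bar\Sigma-I)A^{-j}\succeq A^{-2},\qquad \Sigma_{\bf n}=\Sigma+\Sigma\bar\Sigma^{-1}\Sigma.
\]
The series is geometric in each entry. Now $\Pi=A\Sigma A+I$ equals $\Sigma+\bar\Sigma$, and the Woodbury identity gives $\Sigma^{-1}=\Pi^{-1}+\Sigma_{\bf n}^{-1}$. Thus $(\Sigma,\Pi)$ is the unique positive definite steady state of the Kalman filter for $C=\Sigma_{\bf w}=I$.

Round $\Sigma_{\bf n}$ within a factor $1\pm\epsilon$ in the order $\preceq$. The filtering error covariance is monotone and homogeneous of degree one in $(\Sigma_{\bf w},\Sigma_{\bf n})$, so it also changes within a factor $1\pm\epsilon$. Hence $\bar\Sigma=A\Sigma A+I-\Sigma$ and $D^{\min}$ change by at most $\epsilon\Upsilon^{O(1)}$. For a small enough $\epsilon=\Upsilon^{-O(1)}$, these changes are negligible by \eqref{eq:round} and the slope bound. We conclude as in {\bf (1)}, using \eqref{eq:conj} with this $\theta$.
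\end{IEEEproof}

\section{The dichotomy}

\begin{corollary}(Symmetric dynamics with prescribed poles)\label{cor:dichotomy}
Fix a nonempty finite set $\mathcal S$ of rationals. Consider all systems whose state matrix is symmetric with eigenvalues in $\mathcal S$, with arbitrary dimension, noises and sensor.
\begin{itemize}
\item[{\bf (1)}] If $\mathcal S$ is a singleton or $\mathcal S\subset(-1,1)$, the class is scalable.
\item[{\bf (2)}] Otherwise, if the class is scalable, then the value of every SDP of size $(s,L)$ can be found within $2^{-L}$ by $s^{o(1)}\mathrm{poly}(L)$ matrix operations of order $s^{1+o(1)}$.
\end{itemize}
\end{corollary}
\begin{IEEEproof}
For a singleton, $A=\alpha I$. By \cite[Theorem 5]{ss}, $R(D)$ is then obtained from the eigenvalues of $\bar\Sigma$ by a search for one water level. If $\mathcal S\subset(-1,1)$, apply Theorem \ref{thm:stable} with $\kappa=\max_{\alpha\in\mathcal S}(1-\alpha^2)^{-1}$. In every other case $\mathcal S$ contains $a\ne b$ with $|a|\ge1$, and Theorem \ref{thm:hard} applies.
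\end{IEEEproof}

\begin{remark}(On Theorem \ref{thm:hard})
{\bf (1)} Let $\omega$ be the exponent of matrix multiplication, and let $c\ge\omega$. An algorithm with $p^c\,\mathrm{poly}(L)$ arithmetic operations for a single hard pair of poles would evaluate all SDPs of size $(s,L)$ with $s^{c+o(1)}\mathrm{poly}(L)$ operations. For programs with order $s^2$ constraints, the interior point bound of \cite{hjstz} is $s^{2\omega}+s^{4.5}$, up to lower-order factors. The recent speedup in \cite{sz} concerns programs with at most $s$ constraints. We know of no general bound near $s^3$.
{\bf (2)} The theorem compares two problems and is not an unconditional lower bound. Its instances are ill-conditioned, and it does not exclude fast algorithms whose cost is polynomial in the inverse of the error.
\end{remark}

\begin{example}(The effect of observation noise)
The simulation in \cite[Example 2]{ss} uses $A=1.2\,I$. In dimension $p$, change half of the poles to $1.3$ and take $C=\Sigma_{\bf w}=I$. Without observation noise $\bar\Sigma=I$, and reverse-waterfilling still applies by \cite[Proposition 3(ii)]{ss}. With an arbitrary $\Sigma_{\bf n}$, the NRDF of this same hidden process is as hard as semidefinite programming, by Theorem \ref{thm:hard}{\bf (2)}. With poles $0.2$ and $0.3$, it is scalable for every sensor.
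\end{example}

\section{Conclusions and Open Questions}

We classified, relative to general semidefinite programming, the fixed rational pole sets for which the indirect NRDF of a system with symmetric dynamics is scalable. Besides the single-pole case of \cite{ss}, these are the stable ones. The positive result does not need symmetry and extends to time-varying systems.

The lower bound leaves open state matrices that are neither stable nor symmetric, such as rotations and Jordan blocks. The power of $\kappa$ in Theorem \ref{thm:stable} has not been optimized, and we have not studied Algorithm \ref{algo} in finite precision.

\appendices

\section{Proof of Theorem \ref{thm:stable}}\label{app:stable}

By \eqref{eq:bounded}, $0\le J(\Theta+\epsilon I)-J(\Theta)\le\epsilon p\kappa$. The second identity in \eqref{eq:conj} therefore extends to singular $\bar\Sigma$. The function of $\theta$ in that identity is concave, with Lipschitz constant $2^{O(\ell)}$. By Remark \ref{rem:search}, it suffices to show that Algorithm \ref{algo} evaluates $J(\Theta)$ to any accuracy $2^{-O(\ell)}$ when $\|\Theta\|_2\le2^{O(\ell)}$.

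{\it Inner loop.} Let $\mathcal Q=\{0\prec Q\preceq2\kappa I\}$, and let $Q_\Lambda$ minimize $f_\Lambda$ on $\mathcal Q$. Let $\mathcal D(X\|Y)=\trace(Y^{-1}X)-\log|Y^{-1}X|-p$ be the Bregman divergence of $-\log|\cdot|$. On $\mathcal Q$, the eigenvalues $n_i$ in \eqref{eq:weights} are at least $1/(2\kappa^2)$. Hence, for $X,Y\in\mathcal Q$,
\begin{equation}\label{eq:relative}
\frac{\|X-Y\|^2}{16\kappa^4}\le\frac{\mathcal D(X\|Y)}{2\kappa^2}\le f_\Lambda(X)-f_\Lambda(Y)-\ip{\nabla f_\Lambda(Y)}{X-Y}\le\mathcal D(X\|Y).
\end{equation}
Since $S=\nabla f_\Lambda(Q)+Q^{-1}$, the inner step returns the minimizer $Q'$ of $\ip{\nabla f_\Lambda(Q)}X+\mathcal D(X\|Q)$ over $X\in\mathcal Q$. Its optimality condition gives
\[
\ip{\nabla f_\Lambda(Q)}{Q'-Q_\Lambda}+\mathcal D(Q'\|Q)\le\mathcal D(Q_\Lambda\|Q)-\mathcal D(Q_\Lambda\|Q').
\]
Combining this with \eqref{eq:relative}, as in \cite{lfn},
\[
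0\le f_\Lambda(Q')-d(\Lambda)\le\Big(1-\frac1{2\kappa^2}\Big)\mathcal D(Q_\Lambda\|Q)-\mathcal D(Q_\Lambda\|Q').
\]
The matrix $Q_\Lambda$ is a fixed point of the inner step, and $\|S\|_2\le\|\Theta\|_2+2\kappa$. Thus $\mathcal D(Q_\Lambda\|I)\le2^{O(\ell)}$. After $O(\kappa^2\ell)$ steps, both $\|Q-Q_\Lambda\|$ and $f_\Lambda(Q)-d(\Lambda)$ are at most any prescribed $\epsilon=2^{-O(\ell)}$.

{\it Outer loop.} By \eqref{eq:relative}, $f_\Lambda$ is strongly convex on $\mathcal Q$ with modulus $1/(8\kappa^4)$. The linear part of $Z$ has norm at most $\kappa$. So $d$ is concave, and its gradient $-Z(Q_\Lambda)$ has Lipschitz constant $8\kappa^6$. Clipping eigenvalues is the Euclidean projection onto $\{0\preceq\Lambda\preceq I\}$. For an exact step $\Lambda\mapsto\Lambda'$, the projected gradient inequality \cite[Lemma 2.3]{bt} states that
\[
d(\Lambda^\star)-d(\Lambda')\le4\kappa^6\big(\|\Lambda-\Lambda^\star\|^2-\|\Lambda'-\Lambda^\star\|^2\big).
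\]
By Lemma \ref{lem:growth},
\[
\|\Lambda'-\Lambda^\star\|^2\le\Big(1+\frac1{40\kappa^9}\Big)^{-1}\|\Lambda-\Lambda^\star\|^2.
\]
Using the computed $Q$ in place of $Q_\Lambda$ moves $\Lambda'$ by at most $\epsilon$. The initial distance is at most $\sqrt p$, so after $O(\kappa^9\ell)$ rounds $\|\Lambda-\Lambda^\star\|=O(\kappa^9\epsilon)$. Finally $\|\nabla d\|\le3\kappa^2\sqrt p$, so the output is within $O(\kappa^{11}\sqrt p\,\epsilon)$ of $J(\Theta)$.

Each of the $O(\ell)$ evaluations of $J$ takes $O(\kappa^{11}\ell^2)$ matrix operations, which proves the theorem.

\section{Proof of Proposition \ref{prop:block}}\label{app:block}

Let $r=\lceil\sqrt{\log_2s}\rceil$, $q=2^r$ and $\nu=(2q)^r\le s\,2^{O(r)}$. Index the rows and columns of $\nu\times\nu$ matrices by $\{-q,\ldots,q-1\}^r$, and let $\mathcal I=\{0,\ldots,q-1\}^r$, which has at least $s$ elements. Pad the $M_i$ and $X^\star$ with zeros so that they are supported on $\mathcal I\times\mathcal I$. Let $\mathcal A(U)$ be the matrix that lists the numbers $\ip{M_i}U$, $i\ge1$, in distinct positions of $\mathcal I\times\mathcal I$ and is zero elsewhere. Note that $\mathcal A(U\T)=\mathcal A(U)$.

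A {\it circuit} with $g$ gates is a sequence $U_0,\ldots,U_g$ of $\nu\times\nu$ matrices with input $U_0$ and output $U_g$. Each gate is either $U_l=MU_jM'$ with constant matrices $M,M'$, or $U_l=U_j+U_{j'}$ with $j\ne j'$, where $j,j'<l$. Call a linear map {\it cheap} if it has a circuit with $2^{O(r)}$ gates whose constants have norm at most $2^{L2^{O(r)}}$. A sum or composition of $2^{O(r)}$ cheap maps is cheap. We nest this rule only a bounded number of times.

{\it Step 1: entrywise products are cheap.} Let $M$ be supported on $\mathcal I\times\mathcal I$, with entries of modulus at most $2^L$. Write $E_{x,y}$ for matrix units. For $t=1,\ldots,rq^2$, define two linear maps on $2q\times2q$ matrices by
\[
\alpha_t:\ E_{x,y}\mapsto t^{x^2}E_{x-y,y}\quad(0\le x,y<q),\qquad
\alpha'_t:\ E_{w,z}\mapsto t^{-2wz}E_{z,z-w}\quad(0\le z,\,z-w<q),
\]
with all other units sent to zero. Each is a sum of $q^2$ maps that multiply on the left and right by constant matrices. Their $r$-th tensor powers, applied one digit at a time, are therefore cheap.

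Let $M^{(t)}$ have entries $M^{(t)}_{y,z}=t^{\|z\|^2-2y\T z}M_{z,y}$ for $y,z\in\mathcal I$, and zeros elsewhere. For $x,y\in\mathcal I$,
\[
(\alpha'_t)^{\otimes r}\big(\alpha_t^{\otimes r}(E_{x,y})\,M^{(t)}\big)=\sum_{z\in\mathcal I:\ z-x+y\in\mathcal I}t^{\|x-z\|^2}M_{z,y}E_{z,z-x+y}.
\]
The right side is a polynomial in $t$ of degree less than $m=rq^2$, with constant term $M_{x,y}E_{x,y}$. Every such polynomial $\pi$ satisfies $\pi(0)=\sum_{t=1}^m(-1)^{t-1}\binom mt\pi(t)$. Hence $U\mapsto M\circ U$ is cheap.

{\it Step 2: $\mathcal A$ is cheap.} Identify $\mathcal I\times\mathcal I$ with the binary words of length $2r^2$. By \cite{benes}, every permutation of these words is a composition of $4r^2-1$ stages, each of which exchanges some pairs of words that differ in one prescribed bit. A stage has the form $U\mapsto M\circ U+M'\circ\tilde U$, where $M,M'$ are $0/1$ matrices and $\tilde U$ is $U$ with its rows or its columns permuted. So permutations of the entries are cheap. The same then holds for every {\it monomial map} with coefficients at most $2^L$, that is, a linear map whose matrix has at most one nonzero in each row and column.

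Give one position to each of the at most $s^2$ nonzero coefficients of $\mathcal A$, and group these positions by the input entry that they multiply. A monomial map copies each input entry to the first position of its group. The groups are then filled in $O(\log s)$ doubling steps, each equal to the identity plus a monomial map. Another monomial map multiplies by the coefficients and regroups the positions by constraint. Summing the new groups is the transpose of a copying map of the kind just described. Thus $\mathcal A$ is cheap.

{\it Step 3: the diagonal blocks.} Fix a circuit for $\mathcal A$ with $g=2^{O(r)}$ gates. Let $\gamma=2^{L2^{O(r)}}$ bound $\nu$, the norms of its constants, and $\|M_0\|,\|X^\star\|,\|y^\star\|$. Run the circuit on $U_0=X^\star-\gamma I$. Then $\|U_l\|_2\le\gamma_l\triangleq\gamma^{2l+1}$, so
\[
Y^\star=\bigoplus_{l=0}^g\begin{bmatrix}\gamma_lI&U_l\\U_l\T&\gamma_lI\end{bmatrix}\succeq0.
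\]
Let $S_l$ and $S_l'$ select the two halves of the $l$-th summand, so that $S_lY^\star(S_l')\T=U_l$. Form the following pairs $(V',V'')$:
\begin{itemize}
\item $(S_l,\ S'_j)$ for all $l\ne j$;
\item $(MS_j-S_l,\ (M')\T S_j'+S_l')$ for each gate $U_l=MU_jM'$;
\item $(S_j+S_{j'}-S_l,\ S_j'+S'_{j'}+S_l')$ for each gate $U_l=U_j+U_{j'}$;
\item the output pair $(S_g,\ S_g')$.
\end{itemize}
There are $k=(g+1)^2$ pairs. Stack all their members into a matrix $V$ with $h=2\nu k$ rows, each pair forming one block of rows. Let $\Xi^\star=VY^\star V\T\succeq0$, and let $B$ be its block-diagonal part.

The matrix $B$ can be computed without knowing $X^\star$. Indeed, $V'Y^\star(V')\T$ and $V''Y^\star(V'')\T$ involve only the $\gamma_l$ and the constants of the circuit. The product $V'Y^\star(V'')\T$ vanishes for every pair except the output pair. There it equals $\mathcal A(X^\star)-\gamma\mathcal A(I)$, and $\mathcal A(X^\star)$ lists the $\beta_i$.

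{\it Step 4: the matrix $K^\star$.} For symmetric $Y$, put $\mathcal X(Y)=\frac12(S_0+S_0')Y(S_0+S_0')\T$ and $U_{lj}=S_lY(S_j')\T$. Then $\mathcal X(Y^\star)=X^\star$. The diagonal blocks of $VYV\T$ contain $U_{gg}$, all $U_{lj}$ with $l\ne j$, and the matrices $S_0YS_0\T$ and $S_0'Y(S_0')\T$. For a product gate they also contain
\[
MU_{jj}M'-U_{ll}+MU_{jl}-U_{lj}M'.
\]
So the defect $MU_{jj}M'-U_{ll}$ is a linear function of these blocks. The same holds for the defect $U_{jj}+U_{j'j'}-U_{ll}$ of a sum gate.

By induction along the circuit, $\mathcal A(U_{00})-U_{gg}$ is a linear function of the defects, of norm $\gamma^{O(g)}$. Therefore
\[
\mathcal A(\mathcal X(Y))=\mathcal A(U_{00})+\tfrac12\mathcal A\big(S_0YS_0\T+S_0'Y(S_0')\T\big)
\]
is a linear function of the diagonal blocks of $VYV\T$, of norm $\gamma^{O(g)}$. Pairing it with $y^\star$ gives a symmetric block-diagonal $K^\star$ with $\|K^\star\|\le\gamma^{O(g)}$ and
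\[
\ip{K^\star}{VYV\T}=\sum_iy_i^\star\ip{M_i}{\mathcal X(Y)}\quad\text{for all symmetric }Y.
\]
Taking $Y=Y^\star$ gives $\ip B{K^\star}=\OPT$. Since $\mathcal X^*$ preserves the order $\preceq$, we also have $V\T K^\star V\preceq\mathcal X^*(M_0)$.

{\it Step 5: the matrix $\Psi$.} Every $S_l$ and $S_l'$ occurs among the rows of $V$, so there is a $0/1$ selection matrix $V^-$ with $V^-V=I$. Let $\eta_1=\eta/\trace(Y^\star)$, which depends only on $\eta$, $\nu$ and the $\gamma_l$. Choose $\lambda_1=\gamma^{O(g)}$ with $\lambda_1\ge\|K^\star\|+\|K^\star V\|^2/\eta_1$, and set
\[
\Psi=(V^-)\T\big(\mathcal X^*(M_0)+\eta_1I\big)V^-+\lambda_1(I-VV^-)\T(I-VV^-).
\]
Then $V\T\Psi V=\mathcal X^*(M_0)+\eta_1I$, so $\ip\Psi{\Xi^\star}=\OPT+\eta$. This proves (ii).

For a vector $z$, let $z_0=V^-z$ and $z_1=z-Vz_0$. Then
\[
z\T(\Psi-K^\star)z\ge\eta_1\|z_0\|^2-2\|K^\star V\|\|z_0\|\|z_1\|+(\lambda_1-\|K^\star\|)\|z_1\|^2\ge0,
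\]
which proves (i). All four matrices have norm at most $\Gamma=\gamma^{O(g)}$, which gives (iii) and the size bounds. The circuit, $V$, $B$ and $\Psi$ are explicit and can be written down within the stated number of operations.

\begin{thebibliography}{99}

\bibitem{gp} A.~K. Gorbunov and M.~S. Pinsker, ``Nonanticipatory and prognostic epsilon entropies and message generation rates,'' \emph{Problems Inf. Transmiss.}, vol.~9, no.~3, pp. 184--191, 1973.

\bibitem{tsm} S.~Tatikonda, A.~Sahai, and S.~Mitter, ``Stochastic linear control over a communication channel,'' \emph{IEEE Trans. Autom. Control}, vol.~49, pp. 1549--1561, 2004.

\bibitem{stt} P.~A. Stavrou, T.~Tanaka, and S.~Tatikonda, ``The time-invariant multidimensional Gaussian sequential rate-distortion problem revisited,'' \emph{IEEE Trans. Autom. Control}, vol.~65, no.~5, pp. 2245--2249, 2020.

\bibitem{tkpm} T.~Tanaka, K.-K.~K. Kim, P.~A. Parrilo, and S.~K. Mitter, ``Semidefinite programming approach to Gaussian sequential rate-distortion trade-offs,'' \emph{IEEE Trans. Autom. Control}, vol.~62, no.~4, pp. 1896--1910, 2017.

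\bibitem{tanaka} T.~Tanaka, ``Zero-delay rate-distortion optimization for partially observable Gauss-Markov processes,'' in \emph{Proc. IEEE Conf. Decision Control}, 2015, pp. 5725--5730.

\bibitem{kh} V.~Kostina and B.~Hassibi, ``Rate-cost tradeoffs in control,'' \emph{IEEE Trans. Autom. Control}, vol.~64, no.~11, pp. 4525--4540, 2019.

\bibitem{ss} P.~A. Stavrou and M.~Skoglund, ``Indirect NRDF for partially observable Gauss-Markov processes with MSE distortion: Complete characterizations and optimal solutions,'' arXiv:1912.07640.

\bibitem{ss2} P.~A. Stavrou and M.~Skoglund, ``Asymptotic reverse-waterfilling algorithm for certain classes of vector Gauss-Markov processes,'' \emph{IEEE Trans. Autom. Control}, 2021.

\bibitem{ctt} M.~Cubuktepe, T.~Tanaka, and U.~Topcu, ``Scalable synthesis of minimum-information linear-Gaussian control by distributed optimization,'' arXiv:2004.02356.

\bibitem{ft} R.~Fox and N.~Tishby, ``Minimum-information LQG control,'' Parts I and II, arXiv:1606.01946 and arXiv:1606.01947.

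\bibitem{ay} H.~Afrouzi and C.~Yang, ``Dynamic rational inattention and the Phillips curve,'' CESifo working paper, 2021.

\bibitem{mwy} J.~Miao, J.~Wu, and E.~R. Young, ``Multivariate rational inattention,'' \emph{Econometrica}, vol.~90, no.~2, pp. 907--945, 2022.

\bibitem{kz} R.~Kyng and P.~Zhang, ``Hardness results for structured linear systems,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 2017.

\bibitem{dkz} M.~Ding, R.~Kyng, and P.~Zhang, ``Two-commodity flow is equivalent to linear programming under nearly-linear time reductions,'' arXiv:2201.11587.

\bibitem{lfn} H.~Lu, R.~M. Freund, and Y.~Nesterov, ``Relatively smooth convex optimization by first-order methods, and applications,'' \emph{SIAM J. Optim.}, vol.~28, no.~1, pp. 333--354, 2018.

\bibitem{dl} D.~Drusvyatskiy and A.~S. Lewis, ``Error bounds, quadratic growth, and linear convergence of proximal methods,'' \emph{Math. Oper. Res.}, vol.~43, no.~3, pp. 919--948, 2018.

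\bibitem{bs} J.~F. Bonnans and A.~Shapiro, \emph{Perturbation Analysis of Optimization Problems}. Springer, 2000.

\bibitem{strassen} V.~Strassen, ``Relative bilinear complexity and matrix multiplication,'' \emph{J. Reine Angew. Math.}, vol. 375/376, pp. 406--443, 1987.

\bibitem{bini} D.~Bini, ``Relations between exact and approximate bilinear algorithms. Applications,'' \emph{Calcolo}, vol.~17, pp. 87--97, 1980.

\bibitem{behrend} F.~A. Behrend, ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~32, pp. 331--332, 1946.

\bibitem{benes} V.~E. Bene\v{s}, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}. Academic Press, 1965.

\bibitem{hjstz} B.~Huang, S.~Jiang, Z.~Song, R.~Tao, and R.~Zhang, ``Solving SDP faster: A robust IPM framework and efficient implementation,'' in \emph{Proc. IEEE Symp. Found. Comput. Sci.}, 2022.

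\bibitem{sz} Z.~Song and R.~Zhang, ``A matrix Lee-Sidford barrier and faster semidefinite programming,'' arXiv:2611.30757.

\bibitem{bt} A.~Beck and M.~Teboulle, ``A fast iterative shrinkage-thresholding algorithm for linear inverse problems,'' \emph{SIAM J. Imaging Sci.}, vol.~2, no.~1, pp. 183--202, 2009.

\end{thebibliography}

\end{document}
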